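# Tight Bounds under SETH for EFX Orientation: Tree Shapes, Values, and Distance from Bipartiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In EFX orientation, agents are the vertices of a simple graph, goods are its edges, and each good must go to one of its endpoints so that the outcome is envy-free up to any good. We consider symmetric additive valuations. For binary values, Blažej, Gupta, Ramanujan and Strulo tied the complexity of this problem to three features: the distance from bipartiteness, the trees formed by the edges of value 1, and the treewidth. We determine how far their tractability results can be improved, assuming the Strong Exponential Time Hypothesis (SETH).

Binary instances with a given tree decomposition of width $t$ can be solved in time $5^t n^{O(1)}$. The base 5 is optimal even two edge deletions away from bipartiteness. More generally, let the components of 1-valued edges come from any class of trees in which some member contains a five-vertex path. Then the optimal base is 3, 4 or 5, according to an explicit local rule. The lower bound holds already at the smallest distance from bipartiteness at which the class has a no-instance.

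We also find the optimal base for pathwidth for every finite set of non-negative integer values that contains 0 and a positive value. If the set contains 1, the same base is optimal for treewidth. For the values $0,\dots,W$ it is $(W^2+7W+2)/2$.

## 1 Introduction

When goods cannot be split, some envy may be unavoidable: if two agents want the same single good, one of them goes without. *Envy-freeness up to any good* (EFX) [Caragiannis et al., 2019] permits an agent to envy a bundle only if the envy disappears whichever good is removed from it. The notion has proved difficult to analyze in general, and much of what is known concerns instances in which each good interests few agents.

**Our setting.** We use the model of Christodoulou et al. [2023], in which agents are vertices and a good is an edge that only its endpoints can value. An *orientation* gives each edge to one of its endpoints. Deciding whether an EFX-orientation exists is NP-complete [Christodoulou et al., 2023], although bipartite graphs always have one [Zeng and Mehta, 2024]. Throughout, graphs are simple and valuations are additive and *symmetric*: both endpoints value an edge equally.

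Our starting point is the work of Blažej et al. [2025] on *binary* instances, whose values are 0 and 1. Let $G_1$ be the spanning subgraph formed by the 1-edges. The *min-uncut number* of a graph is the least number of edges whose deletion makes it bipartite. Blažej et al. prove the following.

- Min-uncut number 1 guarantees an EFX-orientation, while at min-uncut number 2 the problem is NP-hard.
- The problem takes linear time if no acyclic component of $G_1$ contains the five-vertex path $P_5$. It is NP-hard if the components may be $P_2$, $P_3$ and $P_5$.
- The problem takes linear time for constant treewidth, by Courcelle's theorem.

The closest later work is by Kanellopoulos et al. [2025]. They give an algorithm with running time $W^{O(t)}$ times a polynomial, where $t$ is the treewidth and $W\ge2$ bounds the value shared by two agents. It also handles multigraphs and asymmetric valuations. For polynomially large values, they exclude time $n^{o(\mathrm{vc})}$ under the ETH, where vc is the vertex cover number. These results do not determine the base of the exponent for any fixed set of values.

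**Our contributions.** We determine these bases. All running times assume that the decomposition is part of the input. Call a class of instances *$c$-hard* if EFX-ORIENTATION is NP-hard on it and, unless SETH fails, cannot be solved on it in time $(c-\varepsilon)^p n^{O(1)}$ for any $\varepsilon>0$. Here $p$ is the width of a given path decomposition, so the bound also applies to tree decompositions.

**Theorem 1.** *Binary instances with a tree decomposition of width $t$ can be solved in time $5^t n^{O(1)}$. They are 5-hard even if the min-uncut number is at most 2 and every component of $G_1$ is $P_2$ or $P_9$.*

Our main result refines the $P_5$ dichotomy. For a tree $T$ with at least one edge, let $U(T)$ contain one leaf from each group of leaves with a common neighbor, and every non-leaf that has no leaf at distance exactly two. For $v\in V(T)$ put

$$\kappa(v)=[v\in U(T)]+\min\{2,\ |N(v)\cap U(T)|\}+\min\{2,\ \text{number of non-leaf neighbors of }v\},$$

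where $[\cdot]$ is 1 if the condition holds and 0 otherwise.

Let $\mathcal T$ be any class of such trees. A *$\mathcal T$-instance* is a binary instance in which every component of $G_1$ is isomorphic to a member of $\mathcal T$. Let $\kappa(\mathcal T)$ be the maximum of $\kappa(v)$ over all vertices of all members. Let $\mu(\mathcal T)$ be the least min-uncut number of a $\mathcal T$-instance that has no EFX-orientation.

**Theorem 2.** *Suppose that some member of $\mathcal T$ contains $P_5$. Then $\kappa(\mathcal T)\in\{3,4,5\}$, and $\mathcal T$-instances with a tree decomposition of width $t$ can be solved in time $\kappa(\mathcal T)^t n^{O(1)}$. The $\mathcal T$-instances with min-uncut number at most $\mu(\mathcal T)$ are $\kappa(\mathcal T)$-hard.*

All other classes are solvable in linear time [Blažej et al., 2025, Theorem 4], so the classification is complete. The base is not monotone in the tree: for $P_5,P_6,P_7,P_8,P_9$ it is $4,3,4,4,5$.

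Theorem 2 also shows that closeness to bipartiteness never gives a partial improvement of the base. Below $\mu(\mathcal T)$ the answer is always yes, and at $\mu(\mathcal T)$ the base is already that of unrestricted $\mathcal T$-instances. For example, $\mu(\{P_5\})=2$. Thus the problem is NP-hard when the min-uncut number is at most 2 and, at the same time, every component of $G_1$ is a $P_5$.

We then turn to larger values. A *value set* is a finite set $D$ of non-negative integers that contains 0 and has $D^+=D\setminus\{0\}\neq\emptyset$. A *$D$-instance* has all its values in $D$. Let $\langle D\rangle$ be the set of sums of members of $D$, with repetition allowed. Let $\lfloor z\rfloor_D$ be the largest member of $D$ that is at most $z$. A pair $(a,b)\in\langle D\rangle^2$ is *tight* if replacing either coordinate by any smaller member of $\langle D\rangle$ decreases $\lfloor a+b\rfloor_D$. Put

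$$\beta(D)=(\text{number of tight pairs})+2|D^+|.$$

If $1\in D$, the tight pairs are those with $a+b\in D$, so $\beta(D)=1+\sum_{d\in D^+}(d+3)$.

**Theorem 3.** *Fix a value set $D$. Then $D$-instances with a path decomposition of width $p$ can be solved in time $\beta(D)^p n^{O(1)}$. If $1\in D$, the same holds for tree decompositions. The $D$-instances are $\beta(D)$-hard, even with min-uncut number at most 1 if $|D|\ge3$, and at most 2 if $|D|=2$.*

In particular, one additional value can raise the base from 5 to an arbitrarily large number.

*Table 1. Examples of optimal bases under SETH, for both treewidth and pathwidth.*

| Instances | Base | Min-uncut number sufficient for hardness |
|---|---|---|
| binary, all components $P_6$ | 3 | $\mu(\{P_6\})$ |
| binary, all components $P_5$ | 4 | 2 |
| binary | 5 | 2 |
| values $0,1,k$, where $k\ge2$ | $k+8$ | 1 |
| values $0,\dots,W$, where $W\ge2$ | $(W^2+7W+2)/2$ | 1 |

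All lower bounds come from one reduction, given in Section 4. Proofs of statements marked (♣) are in the appendix, along with further related work and the sources of our techniques.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. An *instance* is a simple graph $G$ on $n$ vertices with a non-negative integer value $w(e)$ on each edge. The spanning subgraph of positive edges is $G_+$, so $G_+=G_1$ in a binary instance. In an orientation, $\operatorname{val}(v)$ is the total value of the edges given to $v$. An agent values a bundle by the sum of $w$ over the edges of the bundle incident to that agent. An orientation is EFX if no agent prefers another agent's bundle to its own after some one edge is removed from that bundle.

> **EFX-ORIENTATION**
> **Input:** An instance $(G,w)$.
> **Question:** Does it have an EFX-orientation?

Colorings use the colors black and white. The min-uncut number is the least number of monochromatic edges in a coloring. A *uniform tree* is a tree with at least one edge in which all edges have the same positive value. Within a tree, $N(v)$ is the neighborhood of $v$ in that tree. A set is *total dominating* if it meets $N(v)$ for every vertex $v$.

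We use nice tree and path decompositions with introduce-edge nodes [Cygan et al., 2015]. The root and leaf bags are empty, and each edge is introduced exactly once. For a node $s$, let $X_s$ be its bag and $E_s$ the set of edges introduced in its subtree.

SETH [Impagliazzo and Paturi, 2001] states that for every $\varepsilon>0$ there is a $q$ such that $N$-variable $q$-SAT cannot be solved in time $O((2-\varepsilon)^N)$. In $q$-CSP-$c$, the variables range over $[c]$, and each constraint lists the allowed assignments to at most $q$ variables.

**Proposition 4** [Lampis, 2020, Theorem 2]. *Assume SETH. For every integer $c\ge2$ and every $\varepsilon>0$ there is a $q$ such that $N$-variable $q$-CSP-$c$ cannot be solved in time $(c-\varepsilon)^N$ times a polynomial in the input size.*

## 3 Basic Tools for EFX-orientations

### 3.1 Blocked vertices

The only edge that $u$ can value in the bundle of $v$ is $uv$. Hence an orientation is EFX exactly when $\operatorname{val}(u)\ge w(uv)$ for every edge $uv$ given to a vertex $v$ that also receives another edge. We generalize this condition.

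**Definition 5.** Let $Z$ be a set of vertices, called *blocked*. An orientation is *$Z$-admissible* if $\operatorname{val}(u)\ge w(uv)$ for every edge $uv$ given to a vertex $v$ that lies in $Z$ or receives another edge. An instance *tolerates* $Z$ if it has a $Z$-admissible orientation.

An instance that tolerates $Z$ tolerates every subset of $Z$, and admissibility can be checked component by component. The next lemma is essentially the rooting argument of Zeng and Mehta [2024, Lemma 3.1].

**Lemma 6.**

1. *Let $F$ be a set of 0-edges. An orientation of $G$ is EFX if and only if its restriction to $G-F$ is $Z$-admissible, where $Z$ is the set of vertices that receive an edge of $F$.*
2. *A uniform tree tolerates $Z$ if and only if $N(r)\cap Z=\emptyset$ for some vertex $r$, that is, if and only if $Z$ is not total dominating. For any such $r$, the orientation away from $r$ is $Z$-admissible.*

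*Proof.* Edges of $F$ add no value and impose no inequality of their own, which gives (1).

For (2), every orientation of a tree has a vertex $r$ that receives nothing. Each neighbor of $r$ receives a positive edge from $r$, so none is blocked if the orientation is admissible. Conversely, orient the tree away from a vertex $r$ with no blocked neighbor. Every other vertex receives exactly one edge. Thus only an edge at $r$ could violate the condition, and the recipient of such an edge is unblocked and receives nothing else. ∎

### 3.2 Undominated roots

By Lemma 6, it suffices to consider roots with inclusion-minimal neighborhoods. This is the domination rule of Blažej et al. [2025, Section 5.3], and $U(T)$ is the set of roots that it leaves.

**Lemma 7 (♣).** *Let $T$ be a tree with at least one edge, and let $U=U(T)$.*

1. *For every vertex $v$, some $u\in U$ has $N(u)\subseteq N(v)$. If $u,u'\in U$ and $N(u)\subseteq N(u')$, then $u=u'$.*
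2. *A vertex adjacent to a leaf has exactly one neighbor in $U$.*
3. *A vertex $v$ with at most one non-leaf neighbor has $\kappa(v)\le3$.*
4. *If $T$ contains $P_5$, then some vertex $x$ with at least two non-leaf neighbors has $\kappa(x)\ge3$.*

### 3.3 Certificates and dynamic programming

Fix a value set $D$. A *label* is either $(\mathrm{plain},d)$ with $d\in D$, which has *capacity* $d$, or $(\mathrm{single},d)$ with $d\in D^+$, which has capacity 1. Write $d(v)$ for the number in the label of $v$.

A *certificate* consists of an orientation, a label for each vertex, and a non-negative integer *credit* for each edge, subject to three conditions.

- **(C1)** If $uv$ is given to a plain vertex $v$, then its credit is at most $w(uv)$, and $w(uv)\le d(u)$.
- **(C2)** If $uv$ is given to a single vertex $v$, then its credit is 1, and $w(uv)=d(v)$.
- **(C3)** The credits of the edges given to a vertex sum to its capacity.

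**Lemma 8.** *An orientation of a $D$-instance is EFX if and only if it extends to a certificate.*

*Proof.* In a certificate, every vertex $u$ has $\operatorname{val}(u)\ge d(u)$, and every vertex receiving at least two edges is plain. So (C1) implies EFX.

Conversely, take an EFX-orientation. If $v$ receives exactly one edge and that edge is positive, label $v$ with $(\mathrm{single},\operatorname{val}(v))$. Otherwise label it with $(\mathrm{plain},\lfloor \operatorname{val}(v)\rfloor_D)$. Credits within the permitted bounds can then be chosen to satisfy (C3). If a positive edge $uv$ is given to a plain vertex $v$, then $v$ receives another edge, so $\operatorname{val}(u)\ge w(uv)$. Since $w(uv)\in D$, it follows that $d(u)\ge w(uv)$. ∎

**Lemma 9 (♣).** *Let $B=\prod_{i\in[k]}\{0,\dots,c_i\}$, where the $c_i$ are bounded by a constant. Given $A,A'\subseteq B$, the set $(A+A')\cap B$ can be computed in time $|B|\,(k+1)^{O(1)}$.*

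**Lemma 10.** *If $1\in D$, then $D$-instances with a tree decomposition of width $t$ can be solved in time $\beta(D)^t n^{O(1)}$.*

*Proof.* A *state* of a vertex is a label together with a counter between 0 and the capacity. There are $\sum_{d\in D}(d+1)+2|D^+|=\beta(D)$ states.

For a node $s$, consider all ways to label the vertices appearing in its subtree and to orient and credit $E_s$ such that (C1) and (C2) hold on $E_s$ and (C3) holds at the forgotten vertices. The table at $s$ stores the resulting state vectors on $X_s$, where each counter is the credit received from $E_s$.

An introduced vertex takes any label, with counter 0. For an introduced edge we try both directions and all permitted credits. A vertex can be forgotten only if its counter equals its capacity. At a join node the labels must agree and the counters add, so we apply Lemma 9 once for each labeling of $X_s$. The sizes of the boxes $B$ sum to $\beta(D)^{|X_s|}$. A certificate exists exactly when the root table is nonempty. ∎

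## 4 From a No-instance to a Lower Bound

The reduction needs two objects. A *seed* contains all monochromatic edges of the construction. A *wire* carries one of $c$ symbols through a single vertex.

**Definition 11.** A *seed* is a colored no-instance $H$ such that deleting all bichromatic 0-edges leaves a yes-instance $H^-$. Its *cost* is its number of monochromatic edges.

**Definition 12.** A *$c$-wire* consists of the following.

- A tree $Q$ with positive values that is the union of two subtrees $L$ and $R$, its *halves*. They share exactly one vertex $x$, the *center*.
- Sets $L_1,\dots,L_c\subseteq V(L)$ and $R_1,\dots,R_c\subseteq V(R)$ such that $Q$ tolerates $L_i\cup R_i$ for every $i$, and does not tolerate $L_i\cup R_j$ for $i>j$.

**Theorem 13.** *Fix a uniform tree $T$ containing $P_5$, a seed $H$ of cost $\mu$, and a $c$-wire $Q$ with $c\ge2$. Consider the instances of min-uncut number at most $\mu$ in which every component of $G_+$ is a copy of $T$, of $Q$, or of a component of $H_+$. These instances are $c$-hard.*

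We first show how to control blocked sets by Boolean formulas. The proof of the theorem follows in Section 4.2.

### 4.1 Preparing for hardness: simulating formulas

A *system* consists of a 3-CNF formula, disjoint trees with positive values called *pieces*, and *links* $(y,v)$ between a variable $y$ and a vertex $v$ of a piece. Clauses have three literals, with repetition allowed. An assignment blocks $v$ if some link $(y,v)$ has $y$ false. It is a *solution* if it satisfies the formula and every piece tolerates its set of blocked vertices.

The *graph* of a system has the variables and the piece vertices as its vertices. Its edges are the edges of the pieces, the links, and the pairs of variables that share a clause.

**Lemma 14.** *Fix $T$ and $H$ as in Theorem 13. Suppose we are given a system and a path decomposition of its graph in which each bag has at most $a$ piece vertices and at most $b$ variables. In polynomial time we can construct an instance $G$ and a path decomposition of it such that:*

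1. *$G$ has an EFX-orientation if and only if the system has a solution;*
2. *$G$ has min-uncut number at most $\mu$;*
3. *the components of $G_+$ are the pieces, copies of $T$, and the components of $H_+$;*
4. *the width is at most $a+O(b+1)$.*

*Proof.* We pass through a *signed system*. It has variables, disjoint colored instances called *parts*, and links, but no formula. A link $(y,v)$ *reads* the literal $y$ if $v$ is white and $\neg y$ if $v$ is black. An assignment blocks $v$ if some link at $v$ reads a false literal. It is a solution if every part tolerates its blocked set.

**Step 1: constants.** Let $Z_\circ$ and $Z_\bullet$ be the sets of white and of black endpoints of the bichromatic 0-edges of $H$. The instance $H^-$ tolerates $\emptyset$. It tolerates neither $Z_\circ$ nor $Z_\bullet$. Otherwise we could give every deleted edge to its endpoint of that color and obtain an EFX-orientation of $H$, by Lemma 6(1).

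Add $H^-$ as a part. Link a new variable $y_\top$ to all of $Z_\circ$, and a new variable $y_\bot$ to all of $Z_\bullet$. This part tolerates its blocked set exactly when $y_\top$ is true and $y_\bot$ is false.

**Step 2: mixed clauses.** A clause $\ell_1\lor\ell_2\lor\ell_3$ is *mixed* if $\ell_1$ and $\ell_2$ have the same sign and $\ell_3$ has the opposite sign.

Let $S$ be an inclusion-minimal total dominating set of $T$. It meets both sides of the bipartition of $T$. Moreover $|S|\ge3$, since a total dominating set of size two is an edge that dominates the tree, which would force diameter at most three. So $S$ splits into nonempty sets $S_1,S_2,S_3$, with $S_1\cup S_2$ on one side and $S_3$ on the other.

To express a mixed clause, add a copy of $T$ as a part. Color it properly so that $S_3$ is white exactly when $\ell_3$ is positive. Link every vertex of $S_i$ to the variable of $\ell_i$, so that these links read $\ell_i$. The blocked set is contained in $S$, and equals $S$ exactly when all three literals are false. By Lemma 6(2) and the minimality of $S$, it is tolerated exactly when the clause is true.

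**Step 3: the given system.** For each original variable $y$, add a variable $\bar y$ and the mixed clauses

$$y\lor\bar y\lor\neg y_\top\qquad\text{and}\qquad \neg y\lor\neg\bar y\lor y_\bot .$$

Given Step 1, they say that $\bar y=\neg y$. Every original literal can now be written with either sign, so we can express every clause of the formula as a mixed clause.

Add the pieces as parts, properly colored. Keep each link $(y,v)$ with $v$ white, and replace each link $(y,v)$ with $v$ black by $(\bar y,v)$. The resulting signed system has a solution exactly when the given system does.

**Step 4: the instance.** Start with the disjoint union of the parts. For each variable $y$ of the signed system, add a properly colored copy $T_y$ of $T$. For each link $(y,v)$, join $v$ by 0-edges to all vertices of $T_y$ whose color differs from that of $v$. Let $F$ be the set of these 0-edges, and let $G$ be the resulting instance. Its only monochromatic edges are those of $H$. This gives (2), and (3) is immediate.

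Suppose the signed system has a solution. Give each edge of $F$ at $T_y$ to its black endpoint if $y$ is true, and to its white endpoint otherwise. In each part, the vertices that receive an edge of $F$ are exactly the blocked ones. In $T_y$ they all have one color, and any vertex of that color has no neighbor among them. By Lemma 6, $G$ has an EFX-orientation.

Conversely, take an EFX-orientation of $G$. By Lemma 6, each $T_y$ has a vertex $z_y$ that receives no edge of $F$. Set $y$ to true exactly when $z_y$ is white. If a link $(y,v)$ reads a false literal, then $v$ and $z_y$ have different colors, so $v$ receives the edge $vz_y$. Thus every blocked vertex receives an edge of $F$, and every part tolerates its blocked set. This proves (1).

For (4), replace each variable $y$ in each bag by $V(T_y)\cup V(T_{\bar y})$. Add the vertices of $H$, $T_{y_\top}$ and $T_{y_\bot}$ to every bag. The variables of an original clause form a clique, so they occurred together in a bag. Hence, for each mixed clause, one of the present bags contains the trees of all its variables. Insert next to that bag a duplicate that also contains the clause's copy of $T$. ∎

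### 4.2 Proof of Theorem 13

Fix $q$, and take an instance of $q$-CSP-$c$ with $N$ variables. Write down its list of constraints $(c-1)N+1$ times, obtaining a sequence $C_1,\dots,C_M$. Call each repetition a *round*.

We build a system. For each CSP variable $z$ and each two consecutive positions $j<j'$ among those at which $z$ occurs, create a copy of $Q$ as a piece. Attach its left half to position $j$ and its right half to position $j'$.

For each vertex $v$ of a half attached to $j$, create a Boolean variable $y_{j,v}$ and the link $(y_{j,v},v)$. An assignment $\alpha$ satisfying $C_j$ defines a *pattern* on these variables:

- on a left half belonging to $z$, the variable $y_{j,v}$ is false exactly for $v\in L_{\alpha(z)}$;
- on a right half belonging to $z$, it is false exactly for $v\in R_{\alpha(z)}$.

At most $2q$ halves are attached to $j$. So a 3-CNF formula $\Phi_j$ of constant size, with its own auxiliary variables, can express that the $y_{j,v}$ form the pattern of some assignment satisfying $C_j$. The formula of the system is $\bigwedge_j\Phi_j$.

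If the CSP is satisfiable, use the patterns of one satisfying assignment at all positions. Every wire then has a blocked set of the form $L_i\cup R_i$, so the system has a solution.

Conversely, a solution of the system provides an assignment $\alpha_j$ satisfying $C_j$ for every $j$. The wire for $z$ between $j$ and $j'$ tolerates $L_{\alpha_j(z)}\cup R_{\alpha_{j'}(z)}$, so $\alpha_j(z)\le\alpha_{j'}(z)$. This inequality is strict for at most $(c-1)N$ wires in total. Hence there is a round that does not contain both positions of any such wire. The assignments $\alpha_j$ of that round agree on shared variables, and together they satisfy every constraint.

It remains to bound the width. Let bag $j$ contain the Boolean variables of position $j$, the halves attached to $j$, and the centers of the wires whose positions $i,i'$ satisfy $i<j<i'$. This is a path decomposition of the graph of the system. Each CSP variable contributes at most one center of the last kind. So every bag has $N+O(1)$ piece vertices and $O(1)$ variables.

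Lemma 14 now yields, in polynomial time, an equivalent instance of the required form with a path decomposition of width $N+O(1)$. The constants depend only on $q$, $c$, $T$, $H$ and $Q$. Proposition 4 gives the SETH bound, and the case $q=3$ gives NP-hardness. ∎

## 5 Classification I: effect of the trees in $G_1$

### 5.1 Tractability: discarding states

**Lemma 15.** *$\mathcal T$-instances with a tree decomposition of width $t$ can be solved in time $\kappa(\mathcal T)^t n^{O(1)}$.*

*Proof.* Let $U$ be the union of the sets $U(T)$ over the components $T$ of $G_1$. By Lemmas 6 and 7(1), a yes-instance has an EFX-orientation in which each tree is oriented away from a root in $U$ whose tree neighbors receive no 0-edge. Label the roots $(\mathrm{plain},0)$, their tree neighbors $(\mathrm{single},1)$, and all other vertices $(\mathrm{plain},1)$. Give each edge a credit equal to its value. This is a certificate, which we call *canonical*.

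In a canonical certificate, the counter of a non-root $v$ at node $s$ is 1 exactly when the edge from its parent lies in $E_s$. The label of $v$ restricts that parent to a set of *candidates*:

- for $(\mathrm{single},1)$, the candidates are the tree neighbors of $v$ in $U$;
- for $(\mathrm{plain},1)$, they are the non-leaf tree neighbors of $v$, since the parent has a parent of its own.

Run the algorithm of Lemma 10 for $D=\{0,1\}$ with three restrictions. Allow $(\mathrm{plain},0)$ only for vertices of $U$. Disallow either of the other labels at $v$ if it has no candidate. If it has exactly one candidate $u$, allow only the counter $[uv\in E_s]$ at node $s$.

Discarding states preserves soundness, and all state vectors of a canonical certificate survive. So the algorithm remains correct. Each vertex $v$ now has at most $\kappa(v)$ states at each node.

At a join node, $E_s$ is the disjoint union of the edge sets of the children, so the prescribed counters add up correctly by themselves. For each allowed labeling, apply Lemma 9 only to the remaining counters. The box sizes sum to at most $\prod_{v\in X_s}\kappa(v)\le\kappa(\mathcal T)^{t+1}$. ∎

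### 5.2 Hardness: the remaining states form a wire

**Lemma 16.** *Let $x$ be a vertex of a uniform tree $T$ with at least two non-leaf neighbors. Then $T$ is a $\kappa(x)$-wire with center $x$.*

*Proof.* Let $U=U(T)$. Choose two non-leaf neighbors of $x$. If $x$ has at least two neighbors in $U$, choose both from $U$. This is possible because, by Lemma 7(2), $x$ then has no leaf neighbor. Divide the components of $T-x$ into two groups that separate the chosen neighbors. Adding $x$ to each group gives the halves $L$ and $R$.

List the following members of $U$, in this order:

1. a leaf of $T$ that lies in $L$ and is not adjacent to $x$;
2. a neighbor of $x$ in $L$, if $U$ contains one;
3. $x$, if $x\in U$;
4. a neighbor of $x$ in $R$, if $U$ contains one;
5. a leaf of $T$ that lies in $R$ and is not adjacent to $x$.

The first and last entries exist because each half contains a non-leaf neighbor of $x$. The list $r_1,\dots,r_c$ therefore has length $c=\kappa(x)$. Put

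$$L_i=V(L)\setminus N(r_i),\qquad R_i=V(R)\setminus N(r_i).$$

The root $r_i$ shows that $L_i\cup R_i$ is tolerated.

Suppose that $L_i\cup R_j$ is tolerated. By Lemmas 6(2) and 7(1), some $r\in U$ satisfies

$$N(r)\cap V(L)\subseteq N(r_i)\qquad\text{and}\qquad N(r)\cap V(R)\subseteq N(r_j).$$

We show that $i\le j$.

**Case 1: $r\in V(L)\setminus\{x\}$.** Then $N(r)\subseteq N(r_i)$, so $r=r_i$ by Lemma 7(1). Either $i=1$, or $i=2$ and $r$ is adjacent to $x$. In the latter case $x\in N(r_j)$, so $j\ne1$.

**Case 2: $r\in V(R)\setminus\{x\}$.** Symmetrically, either $j=c$, or $j=c-1$ and $i\ne c$.

**Case 3: $r=x$.** Then $r_i$ is adjacent to a neighbor of $x$ in $L$. So $r_i$ is $x$ or a vertex of $L$ at distance two from $x$, which means $r_i\in\{r_1,x\}$. Likewise $r_j\in\{x,r_c\}$.

In every case $i\le j$. ∎

### 5.3 Hardness at the smallest possible distance from bipartite graphs

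**Lemma 17.** *For every nonempty class $\mathcal T$, the number $\mu(\mathcal T)$ is finite, and some $\mathcal T$-instance is a seed of cost $\mu(\mathcal T)$.*

*Proof.* Join two copies of a member of $\mathcal T$ by all possible 0-edges between them. In an EFX-orientation, each copy would have a vertex receiving no 0-edge, yet these two vertices are joined by a 0-edge. So no-instances exist.

Choose a colored no-instance $H$ among the $\mathcal T$-instances with exactly $\mu(\mathcal T)$ monochromatic edges. Suppose that $H^-$ is also a no-instance.

Some 0-edge of $H^-$ must then join two different trees. Otherwise we could root each tree at a leaf and orient the 0-edges so that the neighbor of that leaf receives none, which would be EFX by Lemma 6.

Swap the colors on one of these two trees. Edges inside that tree keep their status. The edges of $H^-$ leaving it were all monochromatic and become bichromatic. So $H^-$ is a no-instance with min-uncut number below $\mu(\mathcal T)$, a contradiction. Hence $H$ is a seed. ∎

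**Proof of Theorem 2.** By definition $\kappa(\mathcal T)\le5$. By Lemma 7(3) and 7(4), $\kappa(\mathcal T)\ge3$, and the maximum is attained at a vertex with at least two non-leaf neighbors. The tree $T\in\mathcal T$ containing that vertex contains $P_5$, and it is a $\kappa(\mathcal T)$-wire by Lemma 16. Apply Theorem 13 with $Q=T$ and the seed from Lemma 17. All resulting instances are $\mathcal T$-instances. The algorithm is Lemma 15. ∎

For the path $v_1\dots v_k$ with $k\ge5$, the set $U$ consists of all vertices except $v_3$ and $v_{k-2}$. This gives base 3 for $k=6$, base 4 for $k\in\{5,7,8\}$, and base 5 for $k\ge9$. The threshold also depends on the class.

**Proposition 18 (♣).** *If $\mathcal T$ has $P_2$ or $P_5$ as a member, then $\mu(\mathcal T)=2$. On the other hand, $\mu(\{P_k\})\ge\lfloor k/4\rfloor/2$.*

**Proof of Theorem 1.** Use Lemma 10 with $D=\{0,1\}$ for the algorithm. For hardness, use Theorem 2 and Proposition 18 with $\mathcal T=\{P_2,P_9\}$. ∎

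## 6 Classification II: effect of the value set

Fix a value set $D$ and put $W=\max D$. Both coordinates of a tight pair are at most $W$, since a larger coordinate could be replaced by $W$ without changing $\lfloor a+b\rfloor_D$. The pairs $(d,0)$ and $(0,d)$ are tight for every $d\in D$.

### 6.1 Tractability on path decompositions

We interpret a tight pair as lower bounds on the value that a vertex has already received and on the value that it will still receive.

**Lemma 19 (♣).** *Let $g_1,\dots,g_k,h_1,\dots,h_k\in D$. Then $g_1+\dots+g_k\ge h_i$ for all $i$ if and only if there are tight pairs $(a_0,b_0),\dots,(a_k,b_k)$ with $a_0=b_k=0$ and*

$$a_i\le a_{i-1}+g_i,\qquad b_{i-1}\le b_i+g_i,\qquad a_i+b_i\ge h_i\qquad\text{for all }i\in[k].\tag{$*$}$$

**Lemma 20.** *$D$-instances with a path decomposition of width $p$ can be solved in time $\beta(D)^p n^{O(1)}$.*

*Proof.* As in Lemma 8, an orientation is EFX exactly when the vertices can be declared plain or single so that two conditions hold. Each single vertex receives exactly one edge, which is positive. Each edge $uv$ given to a plain vertex $v$ satisfies $\operatorname{val}(u)\ge w(uv)$.

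List the edges $e_1,\dots,e_k$ at a vertex $u$ in order of introduction. Let $g_i=w(e_i)$ if $u$ receives $e_i$, and $g_i=0$ otherwise. Let $h_i=w(e_i)$ if the other endpoint receives $e_i$ and is plain, and $h_i=0$ otherwise. The second condition at $u$ says that $g_1+\dots+g_k\ge h_i$ for all $i$.

Process the decomposition from left to right and store all reachable state vectors. When an edge is introduced, try both directions. The direction and the types of the endpoints determine $g_i$ and $h_i$ at both ends. The states are as follows.

- A plain vertex stores a tight pair. It is introduced with first coordinate 0, changes its pair subject to $(*)$ at each incident edge, and is forgotten with second coordinate 0.
- A single vertex stores a value $d\in D^+$ and one bit recording whether it has received an edge. It requires $h_i\le d$ throughout, and it must receive exactly one edge, of value $d$.

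There are $\beta(D)$ states per vertex, and correctness follows from Lemma 19. ∎

### 6.2 Hardness: a wire with $\beta(D)$ symbols

A *$d$-leg* at $x$ is a pendant path $xv_1v_2v_3v_4$ whose four edges have value $d\in D^+$. We use four *modes*, each of which specifies the blocked vertices among $v_1,\dots,v_4$.

| Mode | Unblocked vertex | Standard orientation | The standard orientation is admissible on the leg if |
|---|---|---|---|
| idle | $v_1$ | away from $x$ | always |
| demand | none | away from $x$ | $\operatorname{val}(x)\ge d$ |
| gift | $v_3$ | away from $v_4$ | always |
| loan | $v_2$ | away from $v_1$ | $x$ is unblocked and receives only $xv_1$ |

The last column follows directly from Definition 5. We also need a converse.

**Observation 21.** *In any admissible orientation, $x$ receives no edge from an idle or demand leg. A demand $d$-leg forces $\operatorname{val}(x)\ge d$. If $x$ receives an edge from a loan leg, then $x$ is unblocked.*

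*Proof.* Suppose that $x$ receives $xv_1$. Only three edges remain for $v_1,\dots,v_4$, so some $v_i$ receives nothing, and all its neighbors must be unblocked. In the idle and demand modes, every $v_i$ has a blocked neighbor. In the loan mode, $v_2$, $v_3$ and $v_4$ have blocked neighbors, so $i=1$ and $x$ is unblocked. Finally, in the demand mode the edge $xv_1$ goes to the blocked vertex $v_1$, which forces $\operatorname{val}(x)\ge d$. ∎

**Lemma 22.** *There is a $\beta(D)$-wire with values in $D^+$.*

*Proof.* Each half consists of the center $x$ and $W+1$ legs of each value $d\in D^+$. We use a *plain symbol* $(a,b)$ for each tight pair, and *starred symbols* $(d,0)^*$ and $(0,d)^*$ for each $d\in D^+$. These are $\beta(D)$ symbols, and the coordinates of each form a tight pair.

We define the sets $L_\sigma$ and $R_\sigma$ by assigning modes to legs. All legs not mentioned are idle.

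- For $\sigma=(a,b)$, both sets contain $x$. The left half has gift legs of total value $a$, and the right half has gift legs of total value $b$. If $\lfloor a+b\rfloor_D>0$, each half also has a demand leg of that value. There are enough legs because $a,b\le W$.
- For $\sigma=(d,0)^*$, neither set contains $x$. The left half has a loan $d$-leg and the right half has a demand $d$-leg.
- For $\sigma=(0,d)^*$, exchange the two halves in the previous item.

The standard orientations show that $L_\sigma\cup R_\sigma$ is tolerated. For a plain symbol, $x$ receives value $a+b$, which meets the demands. For a starred symbol, $x$ is unblocked and receives one edge, of value $d$.

Order the symbols by increasing $b-a$, where $(a,b)$ are the coordinates. Break ties so that $(d,0)$ precedes $(d,0)^*$ and $(0,d)^*$ precedes $(0,d)$.

Suppose that $L_\sigma\cup R_{\sigma'}$ is tolerated, where $\sigma$ and $\sigma'$ have coordinates $(a,b)$ and $(a',b')$. We show that $\sigma$ does not come after $\sigma'$. Fix an admissible orientation. By Observation 21, $\operatorname{val}(x)\le a+b'$.

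First, $b'\ge b$. This is clear if $b=0$. Otherwise the left half has a demand leg of value $\lfloor a+b\rfloor_D$, so $\lfloor a+b'\rfloor_D\ge\lfloor a+b\rfloor_D$. The tightness of $(a,b)$ then gives $b'\ge b$. Symmetrically, $a\ge a'$.

Thus $b-a\le b'-a'$, with equality only if the coordinates of $\sigma$ and $\sigma'$ coincide. The only pairs $(\sigma,\sigma')$ left to exclude are

$$\big((d,0)^*,\ (d,0)\big)\qquad\text{and}\qquad\big((0,d),\ (0,d)^*\big).$$

In both, $x$ is blocked by the plain symbol, there is a demand $d$-leg, and the only leg that could give $x$ an edge is a loan leg. Observation 21 gives both $\operatorname{val}(x)\ge d$ and $\operatorname{val}(x)=0$, a contradiction. ∎

**Lemma 23 (♣).** *Some $D$-instance is a seed of cost 2. If $|D|\ge3$, some $D$-instance is a seed of cost 1.*

**Proof of Theorem 3.** The algorithms are Lemmas 10 and 20. For hardness, apply Theorem 13 to a uniform $P_5$ of value $W$, the wire of Lemma 22, and the appropriate seed of Lemma 23. ∎

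## 7 Concluding Remarks

Under SETH, the shapes of the 1-valued trees determine the exact exponential cost of treewidth for binary EFX orientation. Bounding the min-uncut number either removes all no-instances or leaves that cost unchanged.

Two questions remain open. If $D$ contains a value that is not a multiple of its smallest positive member, we know the optimal base for pathwidth, but we do not know whether join nodes can be handled within the same bound. Our lower bounds also use 0-edges throughout, so they do not determine the bases when all values are positive.

## A Appendix

### Additional related work

*EFX orientations.* With unrestricted values, the problem is NP-hard for constant vertex cover number [Deligkas et al., 2024], so algorithms such as ours need a restriction on the values. Zeng [2026] characterizes the graphs that have an EFX-orientation under every valuation. In our problem the valuation is part of the input.

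*Sources of the techniques.* Lower bounds on treewidth bases under SETH originate with Lokshtanov et al. [2018], as does the device of repeating all constraints until monotone states stabilize. We follow Lampis [2020] in starting from a CSP. Lemma 9 is a standard fast convolution, in the line of Björklund et al. [2007], van Rooij et al. [2009], and Cygan and Pilipczuk [2010].

Christodoulou et al. [2023] simulate Boolean circuits by orientations. Blažej et al. [2025] confine the monochromatic edges of a reduction to one small gadget. Using an extremal no-instance to force truth values, without knowing the threshold, follows an idea of Kratochvíl et al. [1993] for satisfiability with bounded occurrences. The seed of cost 1 in Lemma 23 is the example of Zeng and Mehta [2024, Proposition 5.2].

### Proof of Lemma 7

Two distinct vertices of a tree have at most one common neighbor. So for $u\ne v$, the inclusion $N(u)\subseteq N(v)$ holds exactly when $u$ is a leaf at distance two from $v$. Item (1) now follows from the definition of $U$.

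If $v$ is adjacent to a leaf, then some $u\in U$ has $N(u)=\{v\}$. This set is contained in the neighborhood of every neighbor of $v$, so (1) implies (2).

For (3), either $v$ is adjacent to a leaf or it has only one neighbor. In both cases it has at most one neighbor in $U$, so each of the three terms of $\kappa(v)$ is at most 1.

For (4), let $v_0v_1v_2v_3v_4\dots$ be a longest path, and put $x=v_2$. Its neighbors $v_1$ and $v_3$ are non-leaves, so it suffices to find a neighbor of $x$ in $U$. If $x$ is adjacent to a leaf, use (2). Otherwise, note that all neighbors of $v_1$ except $x$ are leaves, since the path is longest. The vertices at distance two from $v_1$ are therefore neighbors of $x$, and none is a leaf. Hence $v_1\in U$. ∎

### Proof of Lemma 9

Discard the coordinates with $c_i=0$. For $a\in B$, let $\nu(a)<|B|$ be the integer with digits $a_i$ in the mixed radix $(c_1+1,\dots,c_k+1)$, and let $|a|$ be the sum of these digits. Multiply the polynomials

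$$\sum_{a\in A}X^{\nu(a)}Y^{|a|}\qquad\text{and}\qquad\sum_{a'\in A'}X^{\nu(a')}Y^{|a'|}.$$

Their degrees are less than $|B|$ in $X$ and $O(k)$ in $Y$, so fast polynomial multiplication takes the stated time.

Suppose that $\nu(a)+\nu(a')=\nu(b)$ with $b\in B$. In this addition, a carry out of position $i$ lowers the digit sum by $c_i\ge1$. So $|a|+|a'|=|b|$ holds exactly when there is no carry, that is, when $a+a'=b$. Hence $b\in A+A'$ exactly when $X^{\nu(b)}Y^{|b|}$ occurs in the product. ∎

### Proof of Proposition 18

Binary instances with min-uncut number at most 1 are yes-instances [Zeng and Mehta, 2024, Lemma 4.1; Blažej et al., 2025, Theorem 1]. So $\mu(\mathcal T)\ge2$. For $P_2$, the no-instance at the start of the proof of Lemma 17 is $K_4$, which has min-uncut number 2.

For $P_5$, take four copies with middle vertices $x_1,\dots,x_4$. Color them properly, with $x_1,x_2$ black and $x_3,x_4$ white. Let $A=N(x_1)\cup N(x_2)$ and $A'=N(x_3)\cup N(x_4)$. Add the 0-edges $x_1x_2$ and $x_3x_4$, and all 0-edges between $A$ and $A'$. Only $x_1x_2$ and $x_3x_4$ are monochromatic.

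In an EFX-orientation, one of $x_1,x_2$ would receive a 0-edge. The three inner vertices of a $P_5$ form a total dominating set, so some vertex of $A$ would receive no 0-edge. The same holds for $A'$. These two vertices are joined by a 0-edge, a contradiction.

Finally, consider a colored $\{P_k\}$-instance with $m$ monochromatic edges, where $2m<\lfloor k/4\rfloor$. Each path has four consecutive vertices that meet no monochromatic edge. Root the path at the white one of the two middle vertices among these four. Give every bichromatic 0-edge to its white endpoint, and orient the other 0-edges arbitrarily. The path neighbors of the roots are black and receive no 0-edge. By Lemma 6, this is a yes-instance. ∎

### Proof of Lemma 19

If the pairs exist, then $a_i\le g_1+\dots+g_i$ and $b_i\le g_{i+1}+\dots+g_k$. So $h_i\le a_i+b_i\le g_1+\dots+g_k$.

Conversely, let $h=\max\{0,h_1,\dots,h_k\}\in D$, and suppose that $g_1+\dots+g_k\ge h$. Consider the sequences of pairs from $\langle D\rangle^2$ that satisfy $a_0=b_k=0$, the first two inequalities of $(*)$, and $a_i+b_i\ge h$ for $0\le i\le k$. The prefix and suffix sums of the $g_i$ form one such sequence. Choose one that minimizes $\sum_i(a_i+b_i)$.

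Suppose that $(a_i,b_i)$ is not tight. The conditions are symmetric under reversing the sequence and exchanging the coordinates. So we may assume that some $a'\in\langle D\rangle$ with $a'<a_i$ satisfies $\lfloor a'+b_i\rfloor_D=\lfloor a_i+b_i\rfloor_D$. Since $h\in D$, this implies $a'+b_i\ge h$.

For every $j\ge i$, replace $a_j$ by

$$\min\{a_j,\ a'+g_{i+1}+\dots+g_j\}.$$

The new values lie in $\langle D\rangle$, and the first inequality of $(*)$ is preserved. The second inequality gives

$$a'+g_{i+1}+\dots+g_j+b_j\ \ge\ a'+b_i\ \ge\ h,$$

so every pair still has sum at least $h$. But $a_i$ has decreased and no coordinate has increased, contrary to minimality. Hence all pairs are tight. ∎

### Proof of Lemma 23

For cost 2, take $K_4$ on $u_1,\dots,u_4$. Give $u_1u_2$ and $u_3u_4$ value $W$, and all other edges value 0. This is a no-instance by the argument at the start of the proof of Lemma 17. Color $u_1,u_3$ black and $u_2,u_4$ white, so that two edges are monochromatic. Deleting the bichromatic 0-edges leaves a 4-cycle. Orienting it cyclically gives each vertex one edge, which is EFX.

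For cost 1, choose $m\in D$ with $0<m<W$. Take the path $u_1u_2u_3u_4$ with values $W,m,W$, and add the 0-edges $u_1u_3$ and $u_2u_4$. Color $u_2,u_3$ black and $u_1,u_4$ white. Only $u_2u_3$ is monochromatic. Deleting the two 0-edges leaves a path, and orienting it in one direction is EFX.

Suppose that the whole instance has an EFX-orientation. By symmetry, $u_2$ receives $u_2u_3$.

1. If $u_2$ also received $u_1u_2$, then $\operatorname{val}(u_1)=0$ would violate EFX. So $u_1$ receives $u_1u_2$.
2. Since $\operatorname{val}(u_2)=m<W$, the vertex $u_1$ receives nothing else. So $u_3$ receives $u_1u_3$.
3. If $u_3$ also received $u_3u_4$, then $\operatorname{val}(u_4)=0$ would violate EFX. So $u_4$ receives $u_3u_4$.

Now $\operatorname{val}(u_3)=0$, and both $u_2$ and $u_4$ hold a positive edge incident to $u_3$. Neither can receive $u_2u_4$, a contradiction. ∎
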